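# Log-normal correlated signal inference from an arbitrarily small patch of Fourier space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging algorithms of information field theory infer a field together with its power spectrum, often from instruments that are blind to most of Fourier space. If a Gaussian field is measured linearly, the data say nothing about its spectrum in the blind region. We prove that this changes for log-normal and Poisson log-normal measurements of a homogeneous zero-mean Gaussian field by a known convolution instrument. Any open patch of Fourier space then determines the entire spectrum, among spectra that have a finite moment of some positive order and whose correlation function has first and second derivatives decaying at least like the inverse distance. The patch need not contain the origin, the field may be rough, and the spectrum may be discontinuous. For bounded spectra that are unknown only below a fixed, arbitrarily large wavenumber, we also find the optimal accuracy in a $D$-dimensional survey volume $V$. The mean squared error is of order $1/V$ for finitely many spectral bands and of order $V^{-2\beta/(2\beta+D)}$ for spectra of Sobolev smoothness $\beta$. These are the rates of complete Fourier coverage. The coverage enters only through constants, which our proofs do not make explicit.

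## I. Introduction

### A. Correlated signal inference with incomplete coverage

Reconstructing a field from incomplete data requires its correlation structure, and this usually has to be learned from the same data. Enßlin and Knollmüller [1] call this *correlated signal inference* (CSI). They treat it by minimizing a Gibbs free energy for normal (N), log-normal (LN), and Poisson log-normal (PLN) measurements. Their spectral error bars come out too narrow, and they repair them by counting only the effectively measured modes of each band. Their LN example is an interferometer that misses about 80% of Fourier space.

This raises a question that precedes any choice of algorithm: which parts of a spectrum do such data measure? In the N case, a band that the instrument does not transmit is known only through the hyperprior. In the LN and PLN cases, the exponential couples all modes. But it also mixes infinitely many unknown spectral values into every transmitted mode, and it is not clear that they can be separated.

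We show that they can. Under regularity conditions on the correlation function, every nonzero convolution instrument determines the whole spectrum (Theorem 1). If the spectrum is bounded and known beyond some wavenumber, it can be recovered stably (Theorem 2). For band models and Sobolev classes, the optimal rate in the survey volume does not depend on the instrument (Theorem 3).

LN and PLN imaging with unknown spectra was developed in Refs. [2–4]. Ref. [3] explains heuristically that the exponential extrapolates into unmeasured Fourier regions. Without blurring, the correlation function can be read off from second moments [5], and optimal spectral rates for directly observed fields are well understood, see e.g. Ref. [6]. Higher moments are known to increase resolution for independently blinking emitters [7] and for randomly shifted, undersampled copies of a finite signal [8]. We know of no earlier uniqueness theorem or rate for the nonparametric spectrum of a log-normal field seen through a Fourier mask. Second moments do not suffice for this (Sect. VI C).

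Our proofs borrow several ideas. Section III adapts the free energy argument by which Henderson [9] showed that pair correlations determine a pair potential. Section IV uses that nearly black positive objects can be super-resolved [10], and that a polynomial times a band-limited envelope can vary arbitrarily fast locally [11]. Section V passes from uniqueness to stability by compactness, as is common for inverse problems [12].

### B. Structure of this work

Section II specifies the field and the measurements and states the theorems. Section III constructs a free energy for high moments of the data and proves uniqueness when two correlation functions differ by an analytic function. Section IV proves uniqueness without analyticity by means of bright source pairs. Section V constructs the spectrum estimator, Sect. VI treats examples, and Sect. VII concludes. Appendices A and B contain the noise estimates and the lower bounds.

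## II. Field knowledge

### A. Unknown Gaussian field

We write $\langle\cdot\rangle$ for expectations, $\mathcal P$ for probabilities, $f^\dagger g=\int\bar f g$, and $\hat f(k)=\int e^{-ik\cdot x}f(x)\,dx$. The letters $A$ and $c$ denote positive constants that may change from line to line. They may depend on the spectra and the instrument, but never on a parameter that is sent to infinity.

Let $\varphi$ be a real, homogeneous, zero-mean Gaussian field on $\mathbb R^D$. It has correlation function $C$, variance $\sigma^2=C(0)>0$, and power spectrum $P=\hat C$. Isotropy is not needed. We call $P$ **admissible** if it is a function with

$$\int(1+|k|^\alpha)P(k)\,dk<\infty\quad\text{for some }\alpha\in(0,1].$$

Then $C$ is $\alpha$-Hölder continuous and vanishes at infinity, and $\varphi$ has continuous realizations. The function $\gamma=\sigma^2-C$ obeys

$$c\min(|x|^2,1)\le\gamma(x)\le A|x|^\alpha. \tag{1}$$

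Near the origin, the lower bound follows from $1-\cos t\ge t^2/4$ for $|t|\le1$. Elsewhere, $\gamma$ is positive and continuous and tends to $\sigma^2$.

We will use the Borell–TIS inequality [13]: a centered, continuous Gaussian process $Y$ on a compact set, with variances at most $\Sigma$, satisfies

$$\mathcal P\big(\sup Y\ge\langle\sup Y\rangle+t\big)\le e^{-t^2/(2\Sigma)},\qquad t\ge0. \tag{2}$$

### B. Measurements

The signal is $s=e^\varphi$. The instrument has a known real kernel $r\in L^1(\mathbb R^D)$, $r\neq0$, and produces $\lambda=r*s$. Its **coverage** is the open symmetric set $U=\{k:\hat r(k)\ne0\}$. We consider two kinds of data $d$.

- **LN:** $d$ is $\lambda$ plus independent white Gaussian noise of known power $N>0$.
- **PLN:** $r\ge0$, and given $\varphi$, $d$ is a Poisson process with intensity $\lambda+b$, where $b\ge0$ is a known constant.

Call $w\in L^1$ **observable** if $\hat w$ has compact support in $U$. The law of $d$ on $\mathbb R^D$ determines the joint law of all $w^\dagger s$ with observable $w$.

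Indeed, it determines the joint law of the $v^\dagger\lambda$ for continuous, compactly supported $v$. For LN data, one divides the characteristic function by that of the noise. For PLN data, one uses $\langle\prod_{y\in d}(1-v(y))\rangle=\langle e^{-v^\dagger(\lambda+b)}\rangle$ for $0\le v\le1$. The statement extends to $v\in L^1$ by continuity. Finally, Wiener's division lemma [14] says that every observable $w$ equals $v*r(-\,\cdot)$ for some $v\in L^1$, and then $w^\dagger s=v^\dagger\lambda$.

We fix a closed ball of center $k_0$ and radius $2\Omega$ inside $U$. We also fix a Schwartz function $\psi$ with

$$0<\psi\le\psi(0)=1,\qquad|\ln\psi(x)-\ln\psi(y)|\le|x-y|,\qquad\operatorname{supp}\hat\psi\subset\{|k|\le\Omega\}.$$

One can take $\psi\propto\psi_0^2*e^{-|\cdot|}$, where $\hat\psi_0\ge0$ is a smooth even bump supported in $|k|\le\Omega/2$. The product of $\psi(x)e^{ik\cdot x}$ with any polynomial is observable whenever $k$ is within $\Omega$ of $k_0$ or $-k_0$.

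### C. Spectral information

**Theorem 1 (uniqueness).** *Suppose that two admissible spectra $P_1,P_2$ give the same law of LN or PLN data on $\mathbb R^D$. Then $P_1=P_2$ under either of the following conditions.*

*(i) $C_1-C_2$ is real analytic. This holds, for example, if $P_1-P_2$ has compact support.*

*(ii) Both $C_i$ are twice continuously differentiable outside some ball, with $|\nabla C_i(x)|+|\nabla^2C_i(x)|=O(1/|x|)$.*

Since $C$ vanishes at infinity, the field is mixing and the data are ergodic. Within a class covered by Theorem 1, a single data realization on $\mathbb R^D$ therefore determines $P$. It then also determines the posterior of the field, including its uncertainty.

Now let the data be available only in a cube of volume $V$.

**Theorem 2 (stable recovery).** *Fix any $k_{\max}<\infty$. Let $\mathcal K$ be a uniformly bounded, $L^2$-compact set of admissible spectra that all agree for $|k|>k_{\max}$. For LN or PLN data, there are constants $A,L_0$ such that, whenever $L_0\le L\le V^{1/D}/8$, some estimator $P^\star\in\mathcal K$ satisfies*

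$$\sup_{P\in\mathcal K}\big\langle\|P^\star-P\|_2^2\big\rangle\le A\left[\frac{L^D}{V}+\sup_{P_1,P_2\in\mathcal K}\int_{|x|>L/2}|C_1-C_2|^2\,dx\right]. \tag{3}$$

We apply this to two classes. In both, $P$ equals a known bounded admissible spectrum $P_0$ for $|k|>k_{\max}$, where $P_0$ may vanish.

- **Band model.** The ball $|k|\le k_{\max}$ is divided into finitely many symmetric bands of positive measure. On band $j$ we have $P=e^{\tau_j}$, and $\tau$ ranges over a compact box with nonempty interior.
- **Smooth model.** $P_0$ is bounded away from zero on the ball, $|P-P_0|\le P_0/2$, and $\int(1+|x|^2)^\beta|C-C_0|^2\le1$ for a given $\beta>0$. Thus $P-P_0$ lies in a Sobolev ball of order $\beta$.

**Theorem 3 (optimal rates).** *For every LN or PLN instrument of Sect. II B, as $V\to\infty$,*

$$\inf_{P^\star}\sup_{P}\big\langle\|P^\star-P\|_2^2\big\rangle\asymp\begin{cases}V^{-1}&\text{in the band model},\\ V^{-2\beta/(2\beta+D)}&\text{in the smooth model}.\end{cases}$$

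*In the band model, for any hyperprior on the box, the exact posterior variance of every $\tau_j$, averaged over hyperprior and data, is at most $A/V$.*

In contrast, N data, which are $r*\varphi$ plus noise, depend on $P$ only through $|\hat r|^2P$. Their error does not tend to zero if a band lies outside $U$.

## III. Free energy construction

### A. Basics

For $\mathbf x=(x_1,\dots,x_n)$, the $n$-point function of the signal is

$$M(\mathbf x)=\Big\langle\prod_is(x_i)\Big\rangle=\exp\Big(\frac12\sum_{i,j}C(x_i-x_j)\Big).$$

An **observable kernel** $W(\mathbf x)$ is a finite linear combination of products $w_1(x_1)\cdots w_n(x_n)$ of observable functions. The data law determines $\int WM$ for every such kernel.

Put $\Psi=\prod_i\psi(x_i)$ and $\mathcal Z=\int M\Psi$. The probability density $\pi_n=M\Psi/\mathcal Z$ is the Gibbs distribution of $n$ mutually attracting particles with Hamiltonian

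$$\mathcal H(\mathbf x)=-\sum_i\ln\psi(x_i)+\sum_{i<j}\gamma(x_i-x_j).$$

For large $n$, these particles collapse into a small cluster. On this cluster, the difference of two Hamiltonians is almost a polynomial, and polynomial factors preserve observability. This lets us compare two spectra through a relative entropy.

### B. The building blocks

#### 1. Cluster

Let $\bar x$ be the mean of the $x_i$, and define

$$B_n=\Big\{\mathbf x:\ \max_{i,j}|x_i-x_j|\le n^{-1/4},\quad\sum_i|x_i-\bar x|^2\le A_0\ln n\Big\}.$$

For a real even function $\delta$, we write $\Delta(\mathbf x)=\frac12\sum_{i,j}\delta(x_i-x_j)$.

**Lemma 1.** *Let $P$ be admissible and $A_0$ sufficiently large.*

*(a) For every $q\ge0$, $\int_{B_n^c}(1+|\mathbf x|)^q\pi_n$ decays faster than any power of $n$.*

*(b) Suppose $\delta$ is smooth and has a nonzero derivative of positive order at $0$. Then there is an $A$ such that $\pi_n(|\Delta|\ge n^{-A})\ge n^{-A}$ for large $n$.*

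*Proof.* Restricting all particles to $|x_i|\le n^{-1/\alpha}$ gives $\int e^{-\mathcal H}\ge e^{-An\ln n}$ by Eq. (1). Also $e^{-\mathcal H/2}\le\Psi^{1/2}$. Hence, for a sufficiently large $A_1$ independent of $q$,

$$\int_{\mathcal H>A_1n\ln n}(1+|x_1|)^q\,\pi_n\le A_qe^{-n}. \tag{4}$$

Call $(x_2,\dots,x_n)$ good if the Hamiltonian of these $n-1$ particles is at most $A_1n\ln n$. All terms of $\mathcal H$ are nonnegative, so Eq. (4) covers the configurations that are not good. In a good configuration, averaging over the particles yields a $z\in\{x_2,\dots,x_n\}$ with

$$-\ln\psi(z)+\sum_{j\ge2}\gamma(z-x_j)\le A\ln n. \tag{5}$$

Because $2\gamma(x-y)=\langle(\varphi(x)-\varphi(y))^2\rangle$, the function $\sqrt\gamma$ is subadditive. Therefore

$$\frac{n-1}{2}\gamma(y-z)-A\ln n\le\sum_{j\ge2}\gamma(y-x_j)\le2n\gamma(y-z)+A\ln n.$$

The conditional density $\rho$ of $x_1$ is proportional to $\psi(y)\exp(-\sum_{j\ge2}\gamma(y-x_j))$. This expression is at least $n^{-A}$ for $|y-z|\le n^{-1/\alpha}$, so its integral lies between $n^{-A}$ and $\int\psi$. Thus

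$$\rho(y)\ge n^{-A}\ \text{ for }|y-z|\le n^{-1/\alpha},\qquad\rho(y)\le n^A\psi(y)\,e^{-cn\min(|y-z|^2,1)}\ \text{ for all }y. \tag{6}$$

By Eqs. (1) and (5), all but $An^{2/3}\ln n$ of the particles lie within $n^{-1/3}$ of $z$. By Eqs. (4) and (6), $x_1$ therefore lies within $2n^{-1/3}$ of a majority of the particles, except with probability $e^{-cn^{1/3}}$. The same holds for each particle, and any two majorities intersect. So the diameter is at most $4n^{-1/3}$, except with probability $ne^{-cn^{1/3}}$.

When the diameter is this small, Eq. (1) gives

$$n\sum_i|x_i-\bar x|^2=\sum_{i<j}|x_i-x_j|^2\le A\mathcal H.$$

With Eq. (4), this proves (a) for $q=0$. Eqs. (4) and (6) also bound every moment of $|\mathbf x|$ by a power of $n$. The Cauchy–Schwarz inequality then gives (a) for all $q$.

For (b), choose $\ell\ge1$ and a unit vector $\mathbf e$ with $\partial_{\mathbf e}^\ell\delta(0)\ne0$. With probability tending to one, $(x_2,\dots,x_n)$ is good and has diameter at most $n^{-1/4}$. Fix such a configuration. As a function of $x_1=y$, $\Delta$ is a constant plus $\sum_{j\ge2}\delta(y-x_j)$. Hence $|\partial_{\mathbf e}^\ell\Delta|\ge1$ on the ball $|y-z|\le n^{-1/\alpha}$.

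Put $h=n^{-1/\alpha}/(2\ell)$. For $y$ in the concentric ball of half the radius, the $\ell$th finite difference of $\Delta$ with step $h\mathbf e$ has modulus at least $h^\ell$. Thus $|\Delta|\ge(h/2)^\ell$ at one of the points $y,y+h\mathbf e,\dots,y+\ell h\mathbf e$. This inequality therefore holds on a fixed fraction of the ball, and Eq. (6) gives (b). ∎

#### 2. Phase factor

If $0\notin U$, then $\Psi$ is not observable. We correct this, for even $n$, with the factor

$$\chi(\mathbf x)=\frac1{2\pi}\int_0^{2\pi}\prod_i\cos(k_0\cdot x_i+\vartheta)\,d\vartheta.$$

It is a finite combination of the functions $\exp(i\sum_j\pm k_0\cdot x_j)$. Hence $p\chi\Psi$ is an observable kernel for every polynomial $p$.

**Lemma 2.** *We have $|\chi|\le1$ everywhere, and $\chi\ge n^{-A}$ on $B_n$ for large even $n$.*

*Proof.* On $B_n$, all arguments of the cosines lie in an interval of length at most $1/2$. If the product is negative, two factors differ in sign, and the interval contains a zero of the cosine. So the product is always at least $-2^{-n}$. When $\vartheta$ is within $1/n$ of $-k_0\cdot\bar x$ modulo $2\pi$, we use $\cos t\ge e^{-t^2}$ for $|t|\le1$. It bounds the product below by $\exp(-|k_0|^2A_0\ln n-1/n)$. Integration gives the claim. ∎

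### C. Free energy comparison

**Lemma 3.** *Let $\delta\not\equiv0$ be real, even, real analytic, and vanishing at infinity. Let $P_1$ be admissible.*

*(a) If $\delta=C_1-C_2$ with $P_2$ admissible, then $\int W(M_1-M_2)\ne0$ for some observable kernel $W$.*

*(b) In any case, $\int WM_1\Delta\ne0$ for some observable kernel $W$.*

Part (a) proves Theorem 1(i). Part (b) is its infinitesimal version.

*Proof.* In case (a), put $F=M_1-M_2=M_1(1-e^{-\Delta})$. After exchanging the spectra if necessary, $\mathcal Z_1\ge\mathcal Z_2$ for infinitely many even $n$, and we use only these $n$. In case (b), put $F=M_1\Delta$. In both cases,

$$F\Delta\ge\tfrac12M_1\min(\Delta^2,1),\qquad\int|F|\Psi\le An^2\mathcal Z_1.$$

Since $\delta$ is analytic and not constant, Lemma 1(b) applies. Together with Lemmas 1(a) and 2, it yields a constant $A_2$ such that, for large $n$,

$$I_n:=\int_{B_n}F\Delta\,\chi\Psi\ge n^{-A_2}\mathcal Z_1. \tag{7}$$

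Now let $p$ be obtained from $\Delta$ by replacing $\delta$ with its Taylor polynomial of degree $J$ at the origin. Then $|\Delta-p|\le A_Jn^{2-J/4}$ on $B_n$, and $|p|\le A_Jn^2(1+|\mathbf x|)^J$ everywhere. If the lemma were false, we would have $\int Fp\chi\Psi=0$, and hence

$$I_n=\int_{B_n}F(\Delta-p)\chi\Psi-\int_{B_n^c}Fp\chi\Psi\le A_Jn^{4-J/4}\mathcal Z_1.$$

The second integral was bounded by Lemma 1(a), applied to both spectra in case (a). For $J>4(A_2+4)$, this contradicts Eq. (7). ∎

### D. Linear response

The mean of $\int W\prod_is(x_i)$ responds to a small plane wave added to $\varphi$ with the coefficient

$$a_W(k)=\int W(\mathbf x)M(\mathbf x)\sum_ie^{ik\cdot x_i}\,d\mathbf x. \tag{8}$$

**Lemma 4.** *For every admissible $P$ and every $k\in\mathbb R^D$, some observable kernel has $a_W(k)\ne0$.*

*Proof.* For even $n\ge|k|/\Omega$, the kernel $W=\chi\Psi e^{-ik\cdot\bar x}$ is observable, because the last factor shifts each frequency by only $k/n$. We have

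$$\operatorname{Re}a_W(k)=\mathcal Z\int\pi_n\,\chi\sum_i\cos\big(k\cdot(x_i-\bar x)\big).$$

For large $n$, the set $B_n$ contributes at least $n^{-A}$ to the integral by Lemmas 1 and 2. Its complement contributes less in modulus than any power of $n$. ∎

## IV. Bright source exploration

We now prove Theorem 1(ii). The abundance of pairs of very bright sources at separation $x$ depends on $C(x)$. We construct an event in the data that measures this abundance with a precision that is exponential in $|x|$.

### A. Flux without the zero mode

A **window** is a nonnegative Schwartz function $g$ with $\hat g$ supported in $|k|\le\Omega$. The data law determines the joint law of the quantities

$$T(g)=\sup_{|k-k_0|\le\Omega}|\widehat{gs}(k)|.$$

Clearly $T(g)\le g^\dagger s$. The next lemma gives a converse.

**Lemma 5.** *For every admissible $P$ and $K>0$, there is a $c_0\in(0,1]$ with the following property. For large $u$, on an event $\mathcal G_u$ of probability at least $1-e^{-Ku^2}$, all windows satisfy*

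$$T(g)\ge c_0\,g^\dagger s-2e^{u/4}\int(1+|y|)g(y)\,dy. \tag{9}$$

*Proof.* For a closed unit lattice cube $Q$, put $t_Q=u/4+\min_{y\in Q}\ln(1+|y|)$. Call $Q$ bright if $\sup_Q\varphi>t_Q$.

Fix an integer $\ell>256\sigma^2K$ and a distance beyond which $|C|\le\sigma^2/\ell$. There is an $n_0$ such that any $n_0$ cubes include $\ell$ cubes $Q_1,\dots,Q_\ell$ mutually separated by this distance. Let $t=(t_{Q_j})_j$. The process $\sum_jt_{Q_j}\varphi(y_j)/|t|$, with $y_j\in Q_j$, has variance at most $2\sigma^2$. Its expected supremum is at most $A\sqrt\ell\le|t|/2$. By Eq. (2), all these cubes are bright with probability at most $e^{-|t|^2/(16\sigma^2)}$. Summing over the cubes, the probability of at least $n_0$ bright cubes is at most

$$\Big(\sum_Qe^{-t_Q^2/(16\sigma^2)}\Big)^\ell\le\big(Ae^{-u^2/(256\sigma^2)}\big)^\ell\le e^{-Ku^2}.$$

Let $\mathcal G_u$ be the complementary event.

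Next, there is a $c_0>0$ such that every probability measure $\nu$ carried by at most $n_0$ lattice cubes has $\sup_{|k-k_0|\le\Omega}|\hat\nu(k)|\ge c_0$. Otherwise, take a sequence for which this supremum tends to zero, and translate the heaviest cube of each measure to the origin. Along a subsequence, each cube is fixed or escapes to infinity, and the measures converge vaguely to a nonzero measure of compact support. The limit annihilates every Schwartz function with frequencies in the ball. Its Fourier transform is entire and vanishes on that ball, which is impossible.

Apply this bound to the part of $gs$ on the bright cubes. On the remaining cubes, $s(y)\le e^{u/4}(1+|y|)$. This gives Eq. (9). ∎

From now on, $P_1$ and $P_2$ are as in Theorem 1(ii). We take $K=3/\min_i\sigma_i^2$ and a $c_0$ that is valid for both spectra.

### B. Field variance

Minkowski's inequality gives $\langle(\psi^\dagger s)^q\rangle\le\|\psi\|_1^qe^{q^2\sigma^2/2}$ for $q\ge1$. With $q=u/\sigma^2$, Markov's inequality yields

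$$\mathcal P(T(\psi)\ge e^u)\le e^{-u^2/(2\sigma^2)+Au}.$$

Conversely, let $\varphi_\epsilon$ be the average of $\varphi$ over $|y|\le\epsilon$. Jensen's inequality gives $\psi^\dagger s\ge c_\epsilon e^{\varphi_\epsilon}$. On $\mathcal G_u$, the condition $\varphi_\epsilon\ge u+A_\epsilon$ therefore implies $T(\psi)\ge e^u$. The variance of $\varphi_\epsilon$ tends to $\sigma^2$ as $\epsilon\to0$. Hence

$$\lim_{u\to\infty}u^{-2}\ln\mathcal P(T(\psi)\ge e^u)=-\frac1{2\sigma^2}.$$

The two fields thus have the same variance $\sigma^2$.

### C. Steering the window

Let $X=|x|$ be large, and put $\Sigma_i=\sigma^2+C_i(x)\ge\sigma^2/2$. All constants in the rest of this section are independent of $x$.

By condition (ii) and Taylor's theorem, for $|\xi|,|\zeta|\le1$,

$$\sigma^2+C_2(x-\xi-\zeta)\le\Sigma_2\,[1+\omega(\xi)+\omega(\zeta)],\qquad\omega(\xi)=-f\cdot\xi+\frac{\Lambda}{X}|\xi|^2. \tag{10}$$

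Here $f=\nabla C_2(x)/\Sigma_2$, and $\Lambda$ is a constant, chosen so large that also $|f|\le\Lambda/(4X)$.

Under the first spectrum, a source pair has the mean profile

$$h(y)=\frac{C_1(y)+C_1(y-x)}{\Sigma_1},\qquad h(0)=h(x)=1.$$

Put $\epsilon=c_0/4$. There is an $\eta\in(0,1/8]$ such that, for large $X$,

$$h(y)\le1-2\eta\quad\text{whenever }|y|\ge\epsilon\text{ and }|y-x|\ge\epsilon. \tag{11}$$

This follows from Eq. (1) and the decay of $C_1$, since one of $|y|$ and $|y-x|$ is at least $X/2$.

We now choose

$$\theta=\frac{\eta}{24\Lambda},\qquad u=e^{\theta X},\qquad m=\Big\lceil\frac{\Lambda u}{X}\Big\rceil,\qquad z=\frac{3x}{X^2}+\frac{uf}{2m},$$

so that $|z|\le1/4$ for large $X$. Define

$$p(y)=\Big(1-\frac{x\cdot y}{X^2}\Big)^3\Big(1+z\cdot y-\frac{|y|^2}2\Big),\qquad g(y)=p(y)^{2m}\,\psi(y/m)^m.$$

The function $g$ is a window, because each of the $m$ factors $\psi(y/m)$ has bandwidth $\Omega/m$. For large $X$, it satisfies

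$$\begin{aligned}
g(y)&\le e^{-u\omega(y)}&&\text{for }|y|\le1,\\
g(y)&\ge c&&\text{for }|y|\le1/u,\\
g(y)&\le X^{-2m}&&\text{for }|y-x|\le1,\\
g(y)&\le e^{\eta u}(1+|y|)^{-m}&&\text{for all }y.
\end{aligned} \tag{12}$$

For the first bound, both brackets in $p$ are positive, and $1+t\le e^t$ gives $p^{2m}\le\exp(uf\cdot y-m|y|^2)$. The second follows from $m\le u$. For the third, the first bracket has modulus at most $1/X$ and the second at most $X^2$. For the fourth, $|p|\le(1+|y|)^5$ gives $p^2\psi(y/m)\le Am^{11}/(1+|y|)$, and

$$m\ln(Am^{11})\le12m\ln u\le24\Lambda\theta u=\eta u.$$

Put $g_2(y)=|y|^2g(y)$. Let $E$ be the event that

$$T(g)\ge e^u\quad\text{and}\quad T(g_2)\le\frac{c_0}4T(g), \tag{13}$$

and that the same holds for the mirrored windows $g(x-\cdot)$ and $g_2(x-\cdot)$. The event $E$ has the same probability under both spectra. By Eq. (12), the last term of Eq. (9) is at most $2e^{u/2}$ for each of these four windows.

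### D. Pair abundance

#### 1. Upper bound for the second spectrum

On $E\cap\mathcal G_u$, Eqs. (9) and (13) give $g_2^\dagger s\le T(g)/2$. Hence

$$\int_{|y|\le1}gs\ge g^\dagger s-g_2^\dagger s\ge e^u/2.$$

By Eq. (12), some $|\xi|\le1$ has $\varphi(\xi)\ge u+u\omega(\xi)-A$. Likewise, some $|\zeta|\le1$ has $\varphi(x-\zeta)\ge u+u\omega(\zeta)-A$. Thus the process

$$Y(\xi,\zeta)=\frac{\varphi(\xi)+\varphi(x-\zeta)}{2+\omega(\xi)+\omega(\zeta)},\qquad|\xi|,|\zeta|\le1,$$

reaches $u-A$. Its denominator is at least one, so its expected supremum is bounded. By Eq. (10) and $4(1+t)\le(2+t)^2$, its variance is at most $\Sigma_2/2$. Eq. (2) gives

$$\mathcal P_2(E)\le e^{-u^2/\Sigma_2+Au}+e^{-Ku^2}. \tag{14}$$

#### 2. Lower bound for the first spectrum

Write $\varphi=\phi h+\varphi^\perp$, where $\phi=(\varphi(0)+\varphi(x))/2$. The variable $\phi$ has variance $\Sigma_1/2$ and is independent of $\varphi^\perp$. We require

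$$u+\sqrt u\le\phi\le u+\sqrt u+1,\qquad|\varphi^\perp(y)|,\ |\varphi^\perp(x-y)|\le A+\ln(1+|y|)\ \text{ for all }y. \tag{15}$$

For a suitable $A$, the second requirement has probability at least $1/2$, uniformly in $x$. This follows from $|h|\le4$, Eq. (2), and a union bound over unit cubes. So Eq. (15) has probability at least $\exp(-u^2/\Sigma_1-Au^{3/2})$.

Assume Eq. (15). For $|y|\le u^{-1/\alpha}$, we have $h\ge1-A/u$ and $g\ge c$. Therefore

$$g^\dagger s\ge cu^{-D/\alpha}e^{u+\sqrt u}\ge e^{u+\sqrt u/2}.$$

We split $g_2^\dagger s$ into three regions.

- The ball $|y|\le\epsilon$ contributes at most $\epsilon^2g^\dagger s$.
- On $|y-x|\le\epsilon$, the gradient bound for $C_1$ gives $h\le1+A/X$. By Eq. (12), this ball contributes at most
$$AX^3\exp\big(u+\sqrt u+Au/X-2\Lambda u\ln X/X\big)=o(e^u).$$
- By Eqs. (11) and (12), the remainder contributes at most $Ae^{(1-\eta)u+\sqrt u}=o(e^u)$.

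Thus $T(g_2)\le2\epsilon^2g^\dagger s=c_0^2\,g^\dagger s/8$. On $\mathcal G_u$, we also have $T(g)\ge c_0\,g^\dagger s/2\ge e^u$. So Eq. (13) holds. Since $h(x-y)=h(y)$, it holds for the mirrored windows as well. We conclude that

$$\mathcal P_1(E)\ge e^{-u^2/\Sigma_1-Au^{3/2}}-e^{-Ku^2}. \tag{16}$$

#### 3. Proof of Theorem 1(ii)

Since $K=3/\sigma^2$ and $1/\Sigma_i\le2/\sigma^2$, the terms $e^{-Ku^2}$ are negligible. Comparing Eqs. (14) and (16) gives $1/\Sigma_2-1/\Sigma_1\le Au^{-1/2}$. We repeat the argument with the spectra exchanged and obtain

$$|C_1(x)-C_2(x)|\le Ae^{-c|x|}.$$

The function $F=e^{C_1}-e^{C_2}$ therefore decays exponentially, and $\hat F$ is real analytic. For every observable $w$, equality of the second moments of $w^\dagger s$ gives $\int|\hat w|^2\hat F=0$. Hence $\hat F$ vanishes on $U$, and by analyticity it vanishes everywhere. Thus $C_1=C_2$. ∎

## V. Spectrum reconstruction

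### A. Auxiliary fields

Fix a countable family of real, continuous, compactly supported filters that is dense in real $L^1$. Any finite list $v_1,\dots,v_n$ of them defines an auxiliary field

$$Z(x)=\prod_i\int v_i(y)\lambda(x+y)\,dy=\int W(\mathbf y)\prod_is(x+y_i)\,d\mathbf y,$$

where $W(\mathbf y)=\prod_i(v_i*r(-\,\cdot))(y_i)$. Enumerate these fields as $Z_1,Z_2,\dots$, with kernels $W_l$. By Wiener's lemma, every observable kernel lies in the $L^1$-closed complex span of the $W_l$ of the same degree.

The mean of $Z_l$ is $\mu_l=\int W_lM$. Its covariance function is

$$\Gamma_l(x)=\iint W_l(\mathbf y)W_l(\mathbf z)\,G\,\big(e^{S(x)}-1\big)\,d\mathbf y\,d\mathbf z, \tag{17}$$

where $G=M(\mathbf y)M(\mathbf z)$ and $S(x)=\sum_{i,i'}C(x+y_i-z_{i'})$. We compare two spectra by

$$\operatorname{dist}_{J,L}(P,P')=\sum_{l\le J}\Big(|\mu_l-\mu_l'|+\|\Gamma_l-\Gamma_l'\|_{L^2(|x|\le L)}\Big).$$

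### B. Stability

Finitely many auxiliary fields control the whole spectrum, even if $\mathcal K$ is infinite dimensional.

**Lemma 6.** *For $\mathcal K$ as in Theorem 2, there is an integer $J$ such that, for all $L\ge J$ and $P,P'\in\mathcal K$,*

$$\|C-C'\|_2\le J\Big[\operatorname{dist}_{J,L}(P,P')+\|C-C'\|_{L^2(|x|>L/2)}\Big]. \tag{18}$$

*Proof.* Suppose that Eq. (18) fails for every $J=j$, with some $L_j\ge j$ and spectra $P_j,P_j'$. Put

$$\epsilon_j=\|C_j-C_j'\|_2,\qquad\delta_j=(C_j-C_j')/\epsilon_j.$$

Then $\|\delta_j\|_2=1$, and for each $l$,

$$\frac{|\mu_l(P_j)-\mu_l(P_j')|}{\epsilon_j}\to0,\qquad\frac{\|\Gamma_l(P_j)-\Gamma_l(P_j')\|_{L^2(|x|\le L_j)}}{\epsilon_j}\to0,\qquad\|\delta_j\|_{L^2(|x|>L_j/2)}\to0. \tag{19}$$

Along a subsequence, $P_j\to P$ and $P_j'\to P'$ in $\mathcal K$, and $\delta_j\to\delta$ weakly in $L^2$. All differences of correlation functions in $\mathcal K$ are band-limited to $|k|\le k_{\max}$. Hence $C_j\to C$ and $C_j'\to C'$ also uniformly, and $\delta_j\to\delta$ boundedly and pointwise.

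*The weak limit vanishes.* The $\epsilon_j$ are bounded, so Eq. (19) gives $\mu_l(P)=\mu_l(P')$ for all $l$. Lemma 3(a) shows that $P=P'$. By the mean value theorem, $(M_j-M_j')/\epsilon_j$ then converges boundedly and pointwise to $M\Delta$. So Eq. (19) gives $\int W_lM\Delta=0$ for all $l$. As a band-limited $L^2$ function, $\delta$ is analytic and vanishes at infinity. Lemma 3(b) shows that $\delta=0$.

*The covariances linearize.* Fix $\mathbf y,\mathbf z$ in Eq. (17). The difference quotient of $G(e^S-1)$ is

$$\frac{G_j-G_j'}{\epsilon_j}\big(e^{S_j(x)}-1\big)+G_j'\,e^{S_j^*(x)}\sum_{i,i'}\delta_j(x+y_i-z_{i'}),$$

where $S_j^*$ lies between $S_j$ and $S_j'$. The first term tends to zero in $L^2(dx)$. Indeed, its scalar factor tends to zero because $\delta_j\to0$ pointwise, and $e^{S_j}-1$ is bounded in $L^2$.

In the second term, $|e^{S_j^*}-1|\le A(|S_j|+|S_j'|)$, and this majorant converges in $L^2$. The sum over $i,i'$ tends to zero boundedly and pointwise. By dominated convergence, replacing $G_j'e^{S_j^*}$ with $G$ causes an error that tends to zero in $L^2$.

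All these errors are bounded in $L^2$ uniformly in $j,\mathbf y,\mathbf z$. Since $W_l\in L^1$, Minkowski's inequality and dominated convergence give

$$\Big\|\frac{\Gamma_l(P_j)-\Gamma_l(P_j')}{\epsilon_j}-\nu_l*\delta_j\Big\|_2\to0. \tag{20}$$

Here $\nu_l$ is a finite signed measure. By Eq. (8), its Fourier transform is $|a_{W_l}|^2$, evaluated for the spectrum $P$.

*No norm escapes to infinity.* By Eqs. (19) and (20), $\nu_l*\delta_j\to0$ in $L^2(|x|\le L_j)$. Its norm on $|x|>L_j$ is at most

$$|\nu_l|(\mathbb R^D)\,\|\delta_j\|_{L^2(|x|>L_j/2)}+|\nu_l|(\{|x|>L_j/2\}),$$

which also tends to zero. Hence $|a_{W_l}|^2\hat\delta_j\to0$ in $L^2$ for every $l$.

By Lemma 4 and density, the continuous functions $a_{W_l}$ have no common zero. So a finite sum of the $|a_{W_l}|^2$ is bounded away from zero on $|k|\le k_{\max}$. It follows that $\|\delta_j\|_2\to0$, a contradiction. ∎

### C. Estimator and proof of Theorem 2

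Take $J$ from Lemma 6. Choose $L_0\ge J$ such that the filters of $Z_1,\dots,Z_J$ are supported in $|y|\le L_0$. Appendix A provides estimates $\mu_l^\star$ and $\Gamma_l^\star(x)$ with mean squared errors at most $A/V$, uniformly for $l\le J$, $|x|\le L$, and $P\in\mathcal K$.

Let $\mathcal R(P')$ be the distance $\operatorname{dist}_{J,L}$ between these estimates and the values predicted by $P'$. It is continuous in $P'$, and the true spectrum satisfies $\langle\mathcal R(P)^2\rangle\le AL^D/V$.

Let $P^\star$ be the first element of a fixed dense sequence in $\mathcal K$ at which $\mathcal R$ is within $V^{-1/2}$ of its infimum. Then

$$\operatorname{dist}_{J,L}(P^\star,P)\le2\mathcal R(P)+V^{-1/2}.$$

Lemma 6 and Plancherel's theorem give Eq. (3). ∎

## VI. Examples

### A. Spectral bands

In the band model, the differences $C_1-C_2$ lie in a finite dimensional space. For a fixed, sufficiently large $L$, they all satisfy

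$$\|C_1-C_2\|_{L^2(|x|>L/2)}\le\frac{\|C_1-C_2\|_2}{2J}.$$

The last term of Eq. (18) can then be absorbed, and the estimator of Sect. V C has mean squared error at most $A/V$. The same holds for $\tau$, since the box is compact. The posterior mean minimizes the averaged squared error, so the averaged posterior variance is also at most $A/V$.

Ref. [1] expresses the variance of a band's log-power as $2/\varrho'$, where $\varrho'$ is the number of effectively measured modes. If $\varrho'$ is defined through the averaged exact posterior variance, we have shown that $\varrho'\ge cV$. A positive fraction of the modes of every band is thus effectively measured, even if the instrument transmits none of them.

### B. Smooth spectra

The smooth model is compact in $L^2$ by Rellich's theorem. The last term of Eq. (3) is at most $AL^{-2\beta}$. The choice $L=V^{1/(2\beta+D)}$ is allowed for large $V$ and gives the error $AV^{-2\beta/(2\beta+D)}$. Together with Sect. VI A and the lower bounds of Appendix B, this proves Theorem 3.

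### C. Interferometer

Consider an idealized interferometer that measures $\hat s$ with white noise on an open symmetric set. Multiply its data by a smooth, real, even taper $\hat r$ with compact support in that set and $|\hat r|\le1$. Adding artificial noise of spectrum $N(1-\hat r^2)$ produces LN data as in Sect. II B. The theorems therefore apply to this tapered dirty image, even without short baselines.

Condition (ii) holds for all Matérn fields, for spectra that are constant on finitely many bounded spherical shells and zero elsewhere, and for the long-range correlations $(1+|x|^2)^{-\kappa}$ with $\kappa>0$. It also holds for sums of these.

The power spectrum of the data is not enough for uniqueness. Let $D=1$, let $U$ be bounded, and take

$$C_1=e^{-|x|},\qquad C_2=\ln\big(e^{C_1}+\epsilon f\big).$$

Here $f\neq0$ is a real even Schwartz function with $f(0)=0$ and $\hat f=0$ on $U$. Two integrations by parts give $|P_2-P_1|\le A\epsilon/(1+k^2)$, while $P_1=2/(1+k^2)$. For small $\epsilon$, both spectra are therefore admissible, and both satisfy (ii). Their data have identical means and covariances. Nevertheless, Theorem 1 distinguishes them.

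Some assumption on the spectrum is necessary. Take $\varphi(x)=\xi_1\cos kx+\xi_2\sin kx$ with independent standard normal $\xi_i$. This field has a line spectrum, which is not admissible. For every $k>\sup U$, the instrument sees only the average of $s$ over one period, and this average does not depend on $k$.

## VII. Conclusion

For log-normal signals, the Fourier coverage of a known convolution instrument does not limit which parts of the spectrum can be inferred. Among admissible spectra satisfying condition (ii), any open patch determines all of it. In band and Sobolev models with a known high-wavenumber tail, the error falls with the survey volume as fast as under complete coverage. Exact LN and PLN inference thus obtains information from the data in bands where linear CSI has only its hyperprior.

The results have limits. The constants come from a compactness argument and may be very large. The proofs use high moments and rare bright sources, so they rely on exact log-normality. We have not proved uniqueness for all admissible spectra, nor rates when the high-wavenumber tail is unknown. It also remains open how much of this information a Gaussian posterior approximation, such as that of Ref. [1], retains.

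## Appendix A: Probing the auxiliary fields

For a continuous filter $v$ of compact support, define

$$\mathcal E(v)=\exp\big(v^\dagger d-\tfrac N2\|v\|_2^2\big)\quad\text{(LN)},\qquad\mathcal E(v)=e^{-b\int v}\prod_{y\in d}(1+v(y))\quad\text{(PLN)}.$$

In both cases, its conditional mean given $\varphi$ is $e^{v^\dagger\lambda}$. Hence

$$Y(z)=\partial_{t_1}\cdots\partial_{t_n}\,\mathcal E\Big(\sum_it_iv_i(\cdot-z)\Big)\Big|_{t=0}$$

has conditional mean $Z(z)$. It is a Wick product for LN data and a factorial moment statistic for PLN data.

We apply this to $Z_l(z)$ and to $Z_l(z)Z_l(z+x)$. The latter has the same form, with twice as many filters. We average $Y(z)$ over the central cube of half the side length. For $|x|\le L$, this uses only available data. The variance of the average has two parts.

*Noise.* $Y(z)$ is a polynomial, with bounded coefficients, in variables $f^\dagger d$, where each $f$ is a product of translated filters. These variables have all moments, so $\langle Y(z)^2\rangle\le A$ uniformly in $x$ and $P\in\mathcal K$. Given $\varphi$, the variables $Y(z)$ and $Y(z')$ are independent unless $z-z'$ is within $2L_0$ of $0$, $x$, or $-x$. The mean conditional variance of the average is therefore at most $A/V$.

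*Signal.* The conditional mean is a superposition of the fields $\exp\sum_i\varphi(z+y_i)$, with a weight whose $L^1$ norm does not depend on $x$. Fix $\mathbf y$, and let $S$ be the correlation function of the exponent. Its spectrum is at most $n^2\|P\|_\infty$, so the spectrum of $S^j$ is at most $n^2\|P\|_\infty S(0)^{j-1}$. The exponentiated field has covariance $e^{S(0)}\sum_{j\ge1}S^j/j!$, with $S(0)\le n^2\sigma^2$. Its spectrum is thus uniformly bounded, and its spatial average has variance at most $A/V$. Minkowski's inequality extends this to the superposition.

Let $\mu_l^\star$ be the average belonging to $Z_l(z)$, clipped to a bounded interval containing all values of $\mu_l$ on $\mathcal K$. Let $\Gamma_l^\star(x)$ be the average belonging to $Z_l(z)Z_l(z+x)$, minus $(\mu_l^\star)^2$. Both have mean squared error at most $A/V$.

## Appendix B: Lower bounds

Let $P,P'$ belong to the band model or to the smooth model. Generate $\varphi$ and $\varphi'$ by filtering the same white noise with $\sqrt P$ and $\sqrt{P'}$. The spectra are bounded away from zero where they differ, so

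$$\langle(\varphi(0)-\varphi'(0))^2\rangle\le A\|P-P'\|_2^2.$$

By convexity, the Kullback–Leibler divergence of the two data laws is at most its mean conditional value given this white noise. For LN data, this is

$$\frac V{2N}\langle(\lambda(0)-\lambda'(0))^2\rangle\le\frac{V\|r\|_1^2}{2N}\langle(s(0)-s'(0))^2\rangle.$$

For PLN data, it is $V\langle\kappa(\lambda(0)+b,\lambda'(0)+b)\rangle$, with $\kappa(a,a')=a\ln(a/a')-a+a'$. The function $\kappa$ is convex and homogeneous of degree one, so this is at most $V\|r\|_1\langle\kappa(s(0),s'(0))\rangle$.

We have $|s-s'|\le\max(s,s')|\varphi-\varphi'|$ and $\kappa(s,s')\le\max(s,s')(\varphi-\varphi')^2$. The Cauchy–Schwarz inequality and Gaussianity then give, in both cases,

$$\mathrm{KL}\le AV\|P-P'\|_2^2. \tag{B1}$$

We use Assouad's lemma [15]. For laws indexed by $\{0,1\}^J$ whose neighbors have divergence at most $1$, it states that any estimator has worst-case expected Hamming error at least $cJ$.

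In the band model, take $J=1$ and change one $\tau_j$ by $cV^{-1/2}$. This gives the lower bound $c/V$.

In the smooth model, put $h=V^{-1/(2\beta+D)}$. Place $J\asymp h^{-D}$ disjoint mirror pairs of smooth bumps, of width $h$ and height $ch^\beta$, inside $|k|<k_{\max}$. Add any selection of these pairs to $P_0$. The perturbation has Sobolev norm at most $A_jch^{\beta-j}$ for each integer order $j\ge0$. By interpolation, the resulting spectrum belongs to the model if $c$ is small. Neighbors have squared distance of order $c^2h^{2\beta+D}=c^2/V$, so their divergence is at most $1$ by Eq. (B1). Assouad's lemma gives a lower bound of order

$$Jh^{2\beta+D}\asymp V^{-2\beta/(2\beta+D)}.\qquad∎$$

## References

[1] T. A. Enßlin and J. Knollmüller, *Correlated signal inference by free energy exploration*, arXiv:1612.08406.

[2] N. Oppermann, M. Selig, M. R. Bell, and T. A. Enßlin, *Reconstruction of Gaussian and log-normal fields with spectral smoothness*, Phys. Rev. E **87**, 032136 (2013).

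[3] H. Junklewitz, M. R. Bell, M. Selig, and T. A. Enßlin, *RESOLVE: A new algorithm for aperture synthesis imaging of extended emission in radio astronomy*, arXiv:1311.5282.

[4] M. Selig and T. A. Enßlin, *Denoising, deconvolving, and decomposing photon observations*, Astron. Astrophys. **574**, A74 (2015).

[5] J. Møller, A. R. Syversveen, and R. P. Waagepetersen, *Log Gaussian Cox processes*, Scand. J. Stat. **25**, 451 (1998).

[6] R. Kartsioukas, S. Stoev, and T. Hsing, *Spectral density estimation of function-valued spatial processes*, arXiv:2302.02247.

[7] T. Dertinger, R. Colyer, G. Iyer, S. Weiss, and J. Enderlein, *Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI)*, Proc. Natl. Acad. Sci. USA **106**, 22287 (2009).

[8] T. Bendory, A. Jaffe, W. Leeb, N. Sharon, and A. Singer, *Super-resolution multi-reference alignment*, arXiv:2006.15354.

[9] R. L. Henderson, *A uniqueness theorem for fluid pair correlation functions*, Phys. Lett. A **49**, 197 (1974).

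[10] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, *Maximum entropy and the nearly black object*, J. R. Stat. Soc. B **54**, 41 (1992).

[11] I. Chremmos and G. Fikioris, *Superoscillations with arbitrary polynomial shape*, J. Phys. A **48**, 265204 (2015).

[12] P. Stefanov and G. Uhlmann, *Linearizing non-linear inverse problems and an application to inverse backscattering*, J. Funct. Anal. **256**, 2842 (2009).

[13] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Theorem 2.1.1.

[14] N. Wiener, *Tauberian theorems*, Ann. Math. **33**, 1 (1932).

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009), Theorem 2.12.
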